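# NES: A Nested Example Sieve for Learning Separable Multi-Class Linear Classifiers from Multi-Positive and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Multi-Positive and Unlabeled (MPU) learning usually concern a surrogate risk, or a minimizer that may be hard to compute. We ask how many examples a polynomial-time learner needs to reach a small classification error. We assume that the classes are separated by a linear argmax rule and that inputs have finite precision, with no margin or other distributional condition.

We propose the Nested Example Sieve (NES). For every fixed integer $q\ge1$, it learns a $C$-class linear classifier in dimension $d$ to error $\varepsilon$ from $\tilde O(Cd^{1+1/q}/\varepsilon^2)$ MPU examples, without knowing the class priors. It uses polynomially many real-arithmetic operations, with degree $O(q)$. Full supervision already requires $\Omega(Cd)$ examples. The same exponent of the dimension holds for every known finite class-conditional weak supervision that has an unbiased risk estimator. The main step computes, from reused data, an exact non-negative combination of the hidden negative examples.

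## 1 Introduction

In learning from Multi-Positive and Unlabeled (MPU) data, labeled examples are available for all classes except one. The remaining, negative class appears only inside an unlabeled sample. The standard methods rewrite the classification risk so that it can be estimated without bias [2, 3].

Such estimators overfit, because they subtract one empirical average from another. Li et al. [1] observed that examples with very low loss can pull the minimizer away from the correct boundary. Their Example Sieve Approach (ESA) removes examples whose loss falls below a threshold. They state a parametric rate for the minimizer of the sieved surrogate risk. They also ask for a sieve that does not rely on individual loss values, and for sieves in other weakly supervised problems.

A basic question remains, even for linear models: *can an efficient learner reach the parametric rate in classification error, with a sample size close to the number of parameters?* There are two difficulties.

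The first is caused by having several positive classes. Consider the boundary between class 1 and the negative class. Examples of class 2 put no constraint on it, so an unbiased estimator cancels them in expectation. Their scores along this boundary can nevertheless be arbitrarily large, and the cancellation noise can hide every informative example. One-versus-rest training does not avoid this, since an argmax class need not be linearly separable from the rest.

The second difficulty is adaptivity. Without a margin, the known algorithms take polynomially many dependent steps. Using fresh data at each step multiplies the sample size, while reusing data invites overfitting.

We propose the Nested Example Sieve (NES). Given a classifier, it repeatedly finds a direction carried almost entirely by uninformative examples and sieves out one example along that direction. If all examples are removed, the classifier is accurate. Otherwise NES returns a vector that is exactly a non-negative combination of misclassified negative examples. This vector is a valid cut for the ellipsoid method. The sieve reads the data through nested estimators that remain accurate under adaptive reuse.

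For separable data of finite precision, we prove that NES has error
$$\tilde O\Big(\sqrt{Cd^{1+1/q}/n}\Big)$$
from $n$ labeled and $n$ unlabeled examples, in polynomial time for each fixed $q$ (Theorem 6). The output is a linear classifier, and no class prior is needed. Theorem 7 extends the approach to complementary labels, invertible label noise and other known class-conditional weak supervision. For three or more classes, we know of no earlier margin-free, distribution-free, polynomial-time guarantee in these settings whose exponent of $d$ is below two.

## 2 Preliminaries

### 2.1 Learning from Multi-Positive and Unlabeled Data

Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{1,\dots,C\}$ with $C\ge2$. Class $C$ is negative, and $\pi=\mathcal D(y\ne C)>0$ is unknown. We observe $n$ examples from $\mathcal D(x,y\mid y\ne C)$ and $n$ from $\mathcal D(x)$, all independent.

A matrix $W$ with rows $W_c$ defines $h_W(x)=\arg\max_c\langle W_c,x\rangle$, with ties going to the smallest index. Its risk is $R(W)=\mathcal D(h_W(x)\ne y)$. We make two assumptions.

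* **(A1)** For some $W^*$, almost surely $y$ is the unique maximizer of $\langle W^*_c,x\rangle$.
* **(A2)** The coordinates of $x$ are rationals of at most $b$ bits.

The sample size will depend on $b$ only through logarithms. Running time counts real-arithmetic operations, including square roots, exponentials, and uniform or Gaussian draws. Constants in $O(\cdot)$ are absolute. The notation $\tilde O(\cdot)$ hides logarithmic factors whose degree depends on $q$.

### 2.2 Overfitting and Efficient Learning

Kiryo et al. [4] and Shu et al. [3] limit overfitting by modifying the unbiased estimator so that it is bounded below. ESA [1] averages only the losses above a threshold. For a fixed model this average tends to a conditional mean, which exceeds the original mean if positive mass is removed. We therefore do not use the consistency claim of [1].

For two separable classes, Liu et al. [5] obtain $\tilde O(d/\varepsilon)$ examples when computation is unrestricted. Mansouri and Ben-David [6] give lower bounds and extensions.

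Polynomial-time learning under known invertible noise follows from statistical query simulation [7] and noise-tolerant linear algorithms [8, 9, 10], with much larger powers of $d$. Forster transforms remove the dependence of the binary sample complexity on $b$ [11, 12]. Near-optimal efficient binary learners are known under a margin [13, 14], and both papers ask for a margin-free counterpart for Massart noise.

For several classes, recent work treats adversarial label noise under Gaussian or log-concave inputs [15, 16]. Distribution-free learning with three labels is hard for statistical queries if the noise matrix is not required to have a well-conditioned inverse [17].

Several of our ingredients are borrowed. Rejection kernels and Gaussian cloning appear in [18]. Bounding overfitting by description length [19] and repairing a public estimate only when it fails [20] come from adaptive data analysis and privacy. Projection combined with chaining is used in [21], a decreasing sequence of regularizers in [22], and the coding interpretation of (F2) below in [23]. Here these tools must work with convex sets that the learner does not know, which is the reason for the nesting.

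### 2.3 Tools

Write $\|\cdot\|$ for the Euclidean norm, $P_E$ for orthogonal projection onto $E$, and $\circ$ for the coordinatewise product. Let $g$ be a standard Gaussian vector with density $\varphi$. For a compact, symmetric, convex set $K$, put
$$h_K(x)=\max_{v\in K}\langle x,v\rangle,\qquad \mathrm w(K)=\mathbb E\,h_K(g).$$

**(F1)** Every $v\in K$ satisfies $\|v\|\le2\mathrm w(K)$, because $\mathbb E|\langle g,v\rangle|\le \mathrm w(K)$. Gaussian concentration gives $\Pr[h_K(g)>L\,\mathrm w(K)]\le e^{-L}$ for $L\ge10$. The Poincaré and Paley–Zygmund inequalities give $\Pr[h_K(g)\ge \mathrm w(K)/2]\ge1/20$.

**(F2)** McMullen's inequality, in Vitale's Gaussian form [24], states that
$$\int\max_{v\in K}\varphi(o-v)\,do=\mathbb E\exp\max_{v\in K}\big(\langle g,v\rangle-\tfrac12\|v\|^2\big)\le e^{\mathrm w(K)}.$$

**(F3)** Given $m$ nonzero rational vectors $a_i\in\mathbb R^k$, the randomized polynomial-time algorithm of [12, Theorem 1.5] finds, with high probability, one of two objects. The first is an invertible $A$ such that the vectors $f_i=Aa_i/\|Aa_i\|$ satisfy $\sum_if_if_i^\top\succeq\frac m{2k}I$. The second is a proper subspace $V$ containing more than $m\dim V/k$ of the vectors.

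Both outcomes can be checked, so repetition makes failure negligible. Repeated vectors can first be rescaled to be distinct. Recursing into $V$ gives the following. For nonzero $a_i\in\mathbb Q^D$ indexed by a nonempty $S\subseteq[N]$, we can find weights $\omega_i\ge0$, zero outside $S$, such that
$$E=\big\{(\omega_i\langle a_i,W\rangle)_{i\le N}:W\in\mathbb R^D\big\}\ne\{0\},\qquad (P_E)_{ii}\le 2D/|S|\ \text{ for all }i.\tag{1}$$

## 3 Nested Example Sieve

### 3.1 Sieving Mechanism

**Gaussian form of weak labels.** Suppose a weak label $s$ from a finite set is drawn with known probability $M_{ys}$, independently of $x$ given $y$. An unbiased risk estimator corresponds to a matrix $U$ with $MU=I$. Adding $\mathbf 1-U\mathbf 1$ to the first column preserves this identity, so we assume that each row of $U$ sums to one. Let $\kappa=\max_s\sum_c|U_{sc}|$.

**Proposition 1.** *Fix hidden labels $y_1,\dots,y_n$ and set $\theta_{ic}=\mathbf 1\{y_i=c\}$. Let $L\ge10$, $4\kappa Ce^{-L}\le1$ and $\sigma_0=8\kappa\sqrt L$. From the weak labels, one can efficiently compute a vector within total variation distance $O(nC\kappa e^{-L})$ of $\mathcal N(\theta,\sigma_0^2I)$. One draw from this Gaussian can be split into $J$ independent draws from $\mathcal N(\theta,J\sigma_0^2I)$.*

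We therefore describe the sieve for an unknown $\theta\in\{0,1\}^N$ and one observation $z\sim\mathcal N(\theta,\sigma_0^2I)$ with $\sigma_0\ge1$. Call index $i$ *informative* if $\theta_i=1$. The sieve serves up to $T$ adaptive calls. Each call supplies nonzero $b$-bit vectors $a_i\in\mathbb Q^D$ for $i\in S\subseteq[N]$.

**Hidden norms.** For $\lambda>0$ and a subspace $E\subseteq\mathbb R^N$, define
$$\|v\|_{\theta,\lambda}=\sum_i\theta_i|v_i|+\lambda\|v\|,\qquad B_\lambda(E)=\{v\in E:\|v\|_{\theta,\lambda}\le1\}.$$
An estimate $\hat\theta$ is *$\lambda$-accurate on $E$* if
$$|\langle\hat\theta-\theta,v\rangle|\le\tfrac14\|v\|_{\theta,\lambda}\quad\text{for all }v\in E.$$

**Projectors.** A *projector* for $K$ takes $x$ and returns $p\in2K$ such that $\langle x-p,v-p\rangle\le0$ for all $v\in K$. It has two uses:
$$x=t\,\xi,\ t>0\quad\Longrightarrow\quad\langle\xi,p\rangle\ge h_K(\xi)-\max_{v\in K}\|v\|^2/(4t),\tag{2}$$
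$$x=v+\eta g,\ v\in K,\ \eta>0\quad\Longrightarrow\quad\|p-v\|^2\le3\eta\,h_K(g).\tag{3}$$
Inequality (2) follows from $t\langle\xi,v-p\rangle\le\langle p,v-p\rangle\le\|v\|^2/4$. Inequality (3) follows from $\|p-v\|^2\le\eta\langle g,p-v\rangle$.

**Lemma 2.** *Suppose that for any requested $u\in\{\pm1\}^N$ we can obtain an estimate that is $\lambda$-accurate on $u\circ E$. Then a projector for $B_\lambda(E)$ can be evaluated at $x$ with at most $1+25(\sqrt N+\lambda)^2\|x\|^2$ requests and polynomial work per request.*

**Parameters.** Take an integer $L\ge c_0q\ln(2NDT/\delta)$, where $c_0$ is a large absolute constant. Set
$$J=2(L+2)^q,\qquad\sigma=\sigma_0\sqrt J,\qquad\Lambda=110\sigma L^3,$$
$$\gamma=(16D)^{-1/(2q)},\qquad\nu=\frac{\gamma}{4\Lambda},\qquad\lambda_\ell=4\Lambda\sqrt D\,\gamma^{\ell-1}.$$
Then $\lambda_1\ge\dots\ge\lambda_q=1/(4\nu)\ge1$.

Call $E$ *$\ell$-narrow* if $\mathrm w(B_{\lambda_\ell}(E))\le\nu$. Every $E$ is $0$-narrow by convention. An $\ell$-narrow subspace is $(\ell-1)$-narrow, and narrowness is unchanged by the map $E\mapsto u\circ E$.

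Section 3.2 constructs a level-$\ell$ estimator that is $\lambda_\ell$-accurate on $(\ell-1)$-narrow subspaces. The sieve keeps one estimator of each level $1,\dots,q$ across all its calls.

**The sieve.** If $\Lambda/\gamma>N$, always return FEW. Otherwise proceed as follows.

1. If $S$ is empty, return FEW. If not, compute $\omega$ and $E$ as in (1).
2. For $\ell=1,\dots,q$, draw $20L$ fresh Gaussians $g$. For each of them:
   * Let $p$ be the output at $g/\nu$ of the projector for $B_{\lambda_\ell}(E)$, built by Lemma 2 from the level-$\ell$ estimator.
   * If $\langle g,p\rangle\ge\nu/4$, remove one index from $S$, choosing $i$ with probability $|p_i|/\|p\|_1$, and return to Step 1.
3. Query the level-$q$ estimator on $E$, and return $\hat a=\sum_i\hat\theta_i\omega_ia_i$.

Step 2 uses a dichotomy. If the hidden ball is wide, a random direction finds a vector carried mostly by uninformative examples. If it is narrow, a noisy description of one of its elements reveals little about the noise in the data. In that case the next estimator can search it safely.

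### 3.2 Nested Estimator

**Reuse procedure.** This procedure holds independent copies $z^0,\dots,z^L\sim\mathcal N(\theta,\sigma^2I)$. Each query names a compact, symmetric, convex set $K$ with $\mathrm w(K)\le1$. The set may depend on $\theta$, and it is accessed only through $L+1$ separate projectors $\Pi_0,\dots,\Pi_L$. These may have memory, but they share no data or randomness.

Each *link* $r=1,\dots,L$ stores a correction $G_r$, initially zero. Its residual is
$$\Delta_r=z^r-z^{r-1}-G_r .$$
Put $\alpha=42\sigma L$. On a query, the links act in order, and each alternates the following steps until it passes.

* **Check.** Compute $v=\frac12\Pi_r(\Delta_r)\in K$. The link passes if $\langle\Delta_r,v\rangle\le(L+2)\alpha$.
* **Repair.** Set $p_{-1}=0$. For $k=0,\dots,L$, draw a fresh Gaussian $g_k$ and compute
$$o_k=4^kv+g_k,\qquad p_k=\Pi_0(4^{-k}o_k),\qquad f_k=p_k-p_{k-1}.$$
At the first $k$ with $\langle\Delta_r,f_k\rangle\ge\alpha$, add $\frac{\alpha4^k}{27L}f_k$ to $G_r$ and end the repair.

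The answer is
$$\hat\theta=z^0+\sum_rG_r=z^L-\sum_r\Delta_r.\tag{4}$$

With a budget of $T'$ queries, each projector is called at most $T'+2NL^2$ times, on inputs of norm at most $8\sigma\sqrt{NL}$. The procedure aborts rather than exceed these limits. It also aborts if a repair finds no suitable $k$.

**Levels.** Every estimator takes subspaces $E$ of dimension at most $D$ as queries and runs the reuse procedure.

* At level 1, $K=\{v\in E:\|v\|\le D^{-1/2}\}$, and the projectors are exact Euclidean projections.
* At level $\ell+1$, $K=B_{\lambda_\ell}(E)/\nu$. Each projector is built by Lemma 2, after rescaling, from its own level-$\ell$ estimator.

All estimators use disjoint copies of $z$. By induction, level $\ell$ needs fewer than $(L+2)^\ell$ copies, so $J$ copies suffice for the sieve.

### 3.3 Implementation

First suppose that $\pi$ is known, and let $m=\lfloor n/2\rfloor$. Set aside $m$ labeled examples as a *clean set*.

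Next form a *pool* of $m$ inputs. Each is an unused labeled example with probability $\pi/(1+\pi)$, and an unused unlabeled example otherwise. Let $\theta_i=1$ when pool example $i$ is truly negative. The source of an example is a weak label for $\theta_i$, and Proposition 1 converts the sources to a vector $z$. The sources and class labels of the pool are not used again in the run.

Run the ellipsoid method on $W$, starting from the unit ball. At a center $W$:

1. If a clean example $(x,y)$ has $\langle W_y-W_c,x\rangle\le0$ for some $c\ne y$, cut with that constraint.
2. Otherwise, for each $c<C$, call the sieve with $S_c=\{i:h_W(x_i)=c\}$ and $a_i=x_i$.
3. If a call returns $\hat a$, cut with $\langle W'_C-W'_c,\hat a\rangle>0$. If all calls return FEW, output $W$.

When $\pi$ is unknown, make one time-limited run for every value on a grid of mesh $\delta/n$. Among the outputs, choose one that predicts class $C$ on the most unlabeled examples, following the criterion of [5].

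## 4 Theoretical Analysis

We first analyze the estimators and the sieve, and then bound the classification error. All proofs are in the Appendix.

### 4.1 Accuracy under Reuse

A *user* of a procedure may choose queries from $\theta$, the earlier answers, and randomness independent of that procedure's data and randomness.

**Lemma 3.** *Let $L\ge10$ and $e^L\ge12(T'+N)$. Suppose a user makes at most $T'$ queries to the reuse procedure, each with $\mathrm w(K)\le1$. Except with probability $O((T'+NL^2)e^{-L})$, either some projector fails, or the procedure never aborts and every answer satisfies $h_K(\hat\theta-\theta)\le\Lambda$.*

The proof shows that each link needs at most one fifth as much repair as the previous link. The last link is therefore never repaired, and the last copy does not influence the queries.

**Lemma 4.** *Let $\Lambda/\gamma\le N$. For an absolute constant $c_1$, a level-$\ell$ estimator serves $T'$ queries in $T'(2ND)^{c_1\ell}$ operations. Except with probability $T'(2ND)^{c_1\ell}e^{-L}$, it answers $\lambda_\ell$-accurately until the first query that is not $(\ell-1)$-narrow.*

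**Theorem 5.** *The sieve serves $T$ adaptive calls from any user in $T(2NDb)^{O(q)}$ operations. With probability at least $1-\delta$, the following holds for every call, where $S$ is its initial index set.*

1. *If it returns FEW, then $\sum_{i\in S}\theta_i=O\big(\sigma_0L^{(q+7)/2}\sqrt{D^{1+1/q}|S|}\big)$.*
2. *If it returns $\hat a$, then $\hat a=\sum_{i\in S:\,\theta_i=1}t_ia_i$ for some $t_i\ge0$ that are not all zero.*

The second conclusion has no error term. This is why no margin is required.

### 4.2 Generalization Error Bound

**Theorem 6.** *Assume (A1) and (A2). Let $q\ge1$ be an integer, $n\ge2$ and $\delta\in(0,1/2)$. Given $n$ multi-positive and $n$ unlabeled examples, and no class priors, NES uses $(nCdb/\delta)^{O(q)}$ operations. With probability at least $1-\delta$, it returns $\hat W$ with*
$$R(\hat W)=O\Big(L^{q/2+4}\sqrt{\frac{Cd^{1+1/q}}n}\Big),\qquad L=O\big(q\ln(nCdb/\delta)\big).$$

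Thus $\tilde O(Cd^{1+1/q}/\varepsilon^2)$ examples suffice for fixed $q$. If $C$, $b$, $1/\varepsilon$ and $1/\delta$ are polynomial in $d$, taking $q\approx\sqrt{\ln d/\ln\ln d}$ gives $Cd^{1+o(1)}/\varepsilon^2$ examples in quasi-polynomial time.

Linear argmax classifiers have Natarajan dimension $\Omega(Cd)$ [25]. Hence even full supervision cannot improve the exponent of $C$ or the limiting exponent of $d$. For binary random label noise, there is evidence that efficient learners need a quadratic dependence on $1/\varepsilon$ [26]. We prove no such lower bound for MPU data.

The sieve also applies to other weak supervision, and to models whose classes share parameters.

**Theorem 7.** *Let $\Phi(x,c)\in\mathbb Q^D$ be given features with $b$-bit coordinates. Suppose that almost surely $y$ is the unique maximizer of $\langle W^*,\Phi(x,c)\rangle$ over $c\le C$. We observe $n$ independent inputs with weak labels, for known $M$, $U$ and $\kappa$ as in Section 3.1. For every integer $q\ge1$ and $\delta\in(0,1/2)$, an algorithm using $(nCDb/\delta)^{O(q)}$ operations returns, with probability at least $1-\delta$, a vector $\hat W$ whose argmax rule has error*
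$$O\Big(\kappa L^{q/2+4}\sqrt{\frac{CD^{1+1/q}}n}\Big),\qquad L=O\big(q\ln(nCDb/\delta)\big),$$
*on the true labels.*

Uniform complementary labels have $\kappa=2C-3$. If a label is replaced by a uniform label with probability $\eta<1$, then $\kappa\le2/(1-\eta)$.

## 5 Conclusion

We gave an example sieve that learns separable multi-class linear classifiers from MPU data in polynomial time. Its error has the parametric rate, and the exponent of the dimension in its sample size can be made arbitrarily close to one. It does not threshold individual losses, and it extends to other weak supervision with an unbiased risk estimator.

The result is theoretical, and we report no experiments. The degree of the running time is large and grows with $q$. We do not know whether $\tilde O(Cd/\varepsilon^2)$ examples suffice with a single polynomial running time. Overlapping classes and unknown class-dependent labeling rates are not covered.

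## A Proof of Proposition 1

Let $\varphi_c$ be the density of $\mathcal N(e_c,\sigma_0^2I_C)$ and $\varphi_0$ that of $\mathcal N(0,\sigma_0^2I_C)$. The signed functions $F_s=\sum_cU_{sc}\varphi_c$ integrate to one and satisfy $\sum_sM_{ys}F_s=\varphi_y$.

Let $\Omega=\{z:|z_c-\frac12|\le2\sigma_0\sqrt L\text{ for all }c\}$. Each $\varphi_c$ gives its complement mass at most $2Ce^{-L}$. On $\Omega$,
$$|\ln(\varphi_c/\varphi_0)|=|z_c-\tfrac12|/\sigma_0^2\le1/(4\kappa).$$
Hence $|\varphi_c/\varphi_0-1|\le1/\kappa$, and so $F_s/\varphi_0\in[0,2]$ on $\Omega$.

Given $s$, draw from $\varphi_0$ and accept with probability $\mathbf 1_\Omega F_s/(2\varphi_0)$. Each attempt succeeds with probability at least $1/4$, so $4L$ attempts all fail with probability at most $e^{-L}$. The accepted density is proportional to $\mathbf 1_\Omega F_s$ and is within $4\kappa Ce^{-L}$ of $F_s$ in $L^1$. Averaging over $s$ and summing over the $n$ independent examples proves the first claim.

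For the second claim, draw independent standard Gaussians $\zeta_1,\dots,\zeta_J$ with average $\bar\zeta$. The vectors $z+\sigma_0\sqrt J(\zeta_j-\bar\zeta)$ are jointly Gaussian with mean $\theta$, covariance $J\sigma_0^2I$ and zero cross-covariances. ∎

## B Proof of Lemma 2

Write $B=B_\lambda(E)$. We maintain a point $p$ that is nearest to $x$ in some closed convex subset of $E$ containing $B$. This implies $\langle x-p,v-p\rangle\le0$ for all $v\in B$, and $\|x-p\|\le\|x\|$.

Start with $p=P_Ex$. If $p=0$, return it. Otherwise choose $u\in\{\pm1\}^N$ with $u\circ p=|p|$, request $\hat\theta$ for $u\circ E$, and define
$$\psi(v)=\langle\hat\theta,u\circ v\rangle+\lambda\langle p,v\rangle/\|p\|.$$
Accuracy gives
$$|\psi(v)|\le\tfrac54\|v\|_{\theta,\lambda}\ \ (v\in E),\qquad\psi(p)\ge\tfrac34\|p\|_{\theta,\lambda}.$$

If $\psi(p)\le3/2$, then $p\in2B$, and we return it. Otherwise replace $p$ by the point $p'$ nearest to $x$ in
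$$\{v\in E:\langle x-p,v-p\rangle\le0,\ \psi(v)\le5/4\},$$
and repeat. This set contains $B$. It is defined by only two inequalities, so $p'$ is found by linear algebra.

Since $\psi(p)-\psi(p')\ge1/4$ and $|\psi(v)|\le\frac54(\sqrt N+\lambda)\|v\|$, we have
$$\|x-p'\|^2\ge\|x-p\|^2+\|p-p'\|^2\ge\|x-p\|^2+\frac1{25(\sqrt N+\lambda)^2}.$$
The left side is at most $\|x\|^2$, which bounds the number of requests. If an inaccurate estimate causes this bound to be exceeded, the projector aborts. ∎

## C Proof of Lemma 3

Let $\mathcal G$ be the event that no projector fails and that

* $\|z^r-z^{r-1}\|\le8\sigma\sqrt{NL}$ for every $r$;
* every draw $g_k$ satisfies $h_K(g_k)\le L$ and $\|g_k\|\le6\sqrt{NL}$.

By (F1) and Gaussian tail bounds, the two listed conditions fail with probability $O((T'+NL^2)e^{-L})$.

**Step 1: each repair makes progress.** On $\mathcal G$, inequality (3) gives $\|p_k-v\|\le\sqrt{3L}\,2^{-k}$. This also holds for $k=-1$, because $\|v\|\le2$. Hence $\|f_k\|^2\le27L\,4^{-k}$.

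Give a repair that ends at index $k$ the *cost* $2L4^k$. Such a repair decreases $\|\Delta_r\|^2$ by at least
$$\frac{\alpha^24^k}{27L}\ge32\sigma^2\cdot2L4^k .$$
If $\beta_r$ is the total cost at link $r$, then
$$\|z^r-z^{r-1}\|^2-\|\Delta_r\|^2\ge32\sigma^2\beta_r.\tag{5}$$
Thus $\beta_r\le2NL$, each link has at most $N$ repairs, and always $\|\Delta_r\|\le8\sigma\sqrt{NL}$.

Every repair finds a suitable $k$. Indeed, if it reaches $k=L$, then
$$\sum_{k=0}^L\langle\Delta_r,f_k\rangle=\langle\Delta_r,p_L\rangle\ge(L+2)\alpha-\|\Delta_r\|\sqrt{3L}\,2^{-L}\ge(L+1)\alpha.$$
The limits on calls and input norms are also respected, so there is no abort on $\mathcal G$.

**Step 2: a link's cost is bounded by its neighbors' costs.** Fix $r\in\{2,\dots,L\}$. Treat link $L+1$ as absent, with $\beta_{L+1}=0$. Only links $r-1$, $r$ and $r+1$ read $z^{r-1}$ or $z^r$.

Define the *record* of these links to consist of their check outcomes, their vectors $o_k$, and their decisions to end or continue each repair. Let $\mathcal R$ denote all random inputs of the user, procedure and projectors, except $z^{r-1}$, $z^r$ and the draws $g_k$ of these links.

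The record and $\mathcal R$ determine, step by step, all queries, all outputs of $\Pi_0$, all corrections and all answers. Here we use that $\Pi_{r-1},\Pi_r,\Pi_{r+1}$ affect the rest of the run only through the record. We also use that the first formula in (4) reads only the copy $z^0$.

Define a reference law $Q(\cdot\mid\mathcal R)$ on records by letting these links act as follows.

* A check starts a repair with probability $e^{-L}$.
* The vector $o_k$ has density proportional to $\max_{v\in K}\varphi(o-4^kv)$.
* After each $o_k$, the repair ends with probability $1/2$.

This law does not involve $z^{r-1}$ or $z^r$.

Now condition on $\mathcal R$, $z^{r-1}$ and $z^r$. In the real run, the decisions and the vector $v$ are determined by the preceding record, and $o_k$ has density $\varphi(o-4^kv)$. When $v\in K$, (F2) shows that this density is at most $e^{4^k}$ times the reference density. A repair ending at $k$ therefore contributes a likelihood ratio of at most
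$$e^L\prod_{j=0}^k2e^{4^j}\le e^{2L4^k}.$$
There are at most $3T'$ passing checks, and together they contribute at most $(1-e^{-L})^{-3T'}\le2$. Restricted to $\mathcal G$, the real law of the record thus has density at most $2e^{\beta_{r-1}+\beta_r+\beta_{r+1}}$ with respect to $Q$.

Put $\xi=z^r-z^{r-1}\sim\mathcal N(0,2\sigma^2I)$. Under the reference law, the final $G_r$ is independent of $\xi$. Consequently
$$\mathbb E_Q\exp\Big(\frac{2\langle\xi,G_r\rangle-\|G_r\|^2}{4\sigma^2}\Big)=1.$$
The numerator equals the left side of (5). Changing measure gives
$$\mathbb E\big[\mathbf 1_{\mathcal G}\exp(7\beta_r-\beta_{r-1}-\beta_{r+1})\big]\le2.$$

By Markov's inequality, on $\mathcal G$ and outside an event of probability $2Le^{-L}$,
$$7\beta_r\le\beta_{r-1}+\beta_{r+1}+L\qquad(2\le r\le L).$$
Each $\beta_r$ is zero or at least $2L$, so $6\beta_r\le\beta_{r-1}+\beta_{r+1}$. Downward induction from $\beta_{L+1}=0$ gives $\beta_r\le\beta_{r-1}/5$. Hence
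$$\beta_L\le2NL\,5^{1-L}<2L,$$
which forces $\beta_L=0$.

**Step 3: accuracy.** Consider the run with the same randomness in which link $L$ always passes. Its queries are independent of $z^L$. By (F1), they all satisfy $h_K(z^L-\theta)\le\sigma L$, except with probability $T'e^{-L}$. On $\mathcal G$ with $\beta_L=0$, the real run has the same queries.

When link $r$ passes, (2) gives $h_K(\Delta_r)\le2(L+2)\alpha+1$. Other links do not change $\Delta_r$. By (4) and the symmetry of $K$,
$$h_K(\hat\theta-\theta)\le\sigma L+L\big(2(L+2)\alpha+1\big)\le110\sigma L^3.\qquad∎$$

## D Proof of Lemma 4

We use induction on the level. The user may know $\theta$, so we may assume that it stops just before its first query that is not narrow enough. We may also assume that $e^L\ge12(T'+N)$, since otherwise the probability bound is vacuous.

At level 1, $\mathrm w(K)\le1$. Lemma 3 gives
$$|\langle\hat\theta-\theta,v\rangle|\le\Lambda\sqrt D\|v\|=\tfrac14\lambda_1\|v\|\qquad(v\in E).$$

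Consider level $\ell+1$ with $\ell$-narrow queries. Its level-$\ell$ estimators receive only subspaces $u\circ E$, which are $(\ell-1)$-narrow. From the viewpoint of any one of them, the rest of the system is a user with independent randomness. By induction and Lemma 2, all projectors are valid, outside the failure events of these estimators.

Narrowness gives $\mathrm w(B_{\lambda_\ell}(E)/\nu)\le1$, so Lemma 3 applies. For $v\in E$,
$$|\langle\hat\theta-\theta,v\rangle|\le\Lambda\nu\|v\|_{\theta,\lambda_\ell}=\frac\gamma4\|v\|_{\theta,\lambda_\ell}\le\frac14\|v\|_{\theta,\lambda_{\ell+1}}.$$

Since $\Lambda/\gamma\le N$, the quantities $L$, $\sigma$, $1/\nu$ and $\lambda_\ell$ are bounded by a fixed polynomial in $N$ and $D$. By the call limits and Lemma 2, each level multiplies the number of queries by at most another fixed polynomial. Summing the operation counts and failure probabilities completes the induction. ∎

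## E Proof of Theorem 5

Since $L\ge q$, we have $\sigma\le4\sigma_0L^{q/2}$, and therefore
$$\frac1\nu=\frac{4\Lambda}\gamma=O\big(\sigma_0L^{q/2+3}D^{1/(2q)}\big).\tag{6}$$
If $\Lambda/\gamma>N$, the bound for FEW is trivial. Assume otherwise. A call makes at most $N$ removals, so Lemmas 2 and 4 give the running time.

By the choice of $L$, the following hold throughout with probability at least $1-\delta/2$.

* The Forster computations succeed, and Lemma 4 holds for all $q$ estimators.
* Each Gaussian in Step 2 satisfies $\|g\|\le6\sqrt{NL}$ and, by (1), $\|P_Eg\|_\infty\le2\sqrt{DL/|S|}$ for the current $S$. The sieve aborts if the first bound fails.
* Whenever stage $\ell$ starts with an $E$ that is not $\ell$-narrow, one of its $20L$ Gaussians has $h_{B_{\lambda_\ell}(E)}(g)\ge\nu/2$. This uses (F1).

The set $B_{\lambda_\ell}(E)$ has radius at most $1/\lambda_\ell\le1$. By (2), a valid projector gives
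$$\langle g,p\rangle\ge h_{B_{\lambda_\ell}(E)}(g)-\nu/4.$$
So stage $\ell$ ends without a removal only if $E$ is $\ell$-narrow. By induction over time, each estimator receives only admissible queries, and every projector is valid.

**The answer FEW.** At a removal, $p\in2B_{\lambda_\ell}(E)$, so $\sum_i\theta_i|p_i|\le2$. Also
$$\nu/4\le\langle P_Eg,p\rangle\le2\sqrt{DL/|S|}\,\|p\|_1.$$
Given the past, the removed index is therefore informative with probability at most $16\nu^{-1}\sqrt{DL/|S|}$. If the call starts with $m$ indices, these bounds sum to at most $\mu=32\nu^{-1}\sqrt{DLm}$.

Let $X$ count the informative removals made at steps where this conditional bound holds. Iterated conditioning gives $\mathbb Ee^X\le e^{2\mu}$. Hence $X\le2\mu+L$ except with probability $e^{-L}$. When FEW is returned, every index has been removed. A union bound over calls and (6) prove the first claim.

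**The answer $\hat a$.** Here $E$ is $q$-narrow. By (F1), $\|v\|\le2\nu\|v\|_{\theta,\lambda_q}$ on $E$. Since $2\nu\lambda_q=1/2$,
$$\|v\|_{\theta,\lambda_q}\le2\sum_i\theta_i|v_i|\qquad(v\in E).\tag{7}$$
Apply $\lambda_q$-accuracy to $v=(\omega_i\langle a_i,W\rangle)_i$. For every $W\in\mathbb R^D$,
$$\Big|\Big\langle\hat a-\sum_i\theta_i\omega_ia_i,\,W\Big\rangle\Big|\le\frac12\sum_i\theta_i\omega_i|\langle a_i,W\rangle|.$$
The right side is the support function of the compact convex set $\{\sum_i\rho_i\theta_i\omega_ia_i:|\rho_i|\le1/2\}$. Hence
$$\hat a=\sum_i(1+\rho_i)\theta_i\omega_ia_i\qquad\text{for some }|\rho_i|\le1/2.$$
Because $E\ne\{0\}$, (7) implies that $\theta_i\omega_i>0$ for some $i$. ∎

## F Proof of Theorem 6

**Uniform convergence.** On $m$ inputs, the predictions of $h_W$ are determined by the signs of at most $mC^2$ linear forms in $Cd$ variables. There are at most $(2mC)^{O(Cd)}$ prediction patterns. By the Vapnik–Chervonenkis inequality, with probability $1-O(\delta)$ every empirical frequency used below is within
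$$\epsilon_0=O\big(\sqrt{CdL/n}\big)$$
of its expectation, uniformly over $W$.

**Known prior.** In the pool, an example $(x,y)$ from the unlabeled source has measure $\mathcal D/(1+\pi)$. One from the labeled source has measure $\mathbf 1\{y\ne C\}\mathcal D/(1+\pi)$. Given all inputs and true classes, the sources are therefore independent. A positive example is labeled with probability $1/2$, and a negative example never is.

With the hidden values ordered as (positive, negative) and the sources as (labeled, unlabeled),
$$M=\begin{pmatrix}1/2&1/2\\0&1\end{pmatrix},\qquad U=\begin{pmatrix}2&-1\\0&1\end{pmatrix},\qquad\kappa=3.$$
Condition on the pool inputs, their true classes and the clean set. Apply Proposition 1 and keep the coordinate for the negative class. At a total variation cost of at most $\delta$, Theorem 5 applies with $N=m$, $D=d$ and $\sigma_0=24\sqrt L$. The inputs are nonzero by (A1).

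Let $\mathcal F$ be the cone of matrices that give the true class a strictly highest score on every clean example and every negative pool example. It contains $W^*$. By (A2) and the standard size bounds for rational polyhedra [27], its intersection with the unit ball contains a ball of radius $2^{-\mathrm{poly}(C,d,b)}$.

Suppose the call for class $c$ returns $\hat a$. By Theorem 5, it is a nontrivial non-negative combination of negative examples that the center $W$ assigns to $c$. Therefore
$$\langle W_C-W_c,\hat a\rangle\le0<\langle W'_C-W'_c,\hat a\rangle\qquad\text{for all }W'\in\mathcal F.$$
All cuts thus preserve $\mathcal F$. By the volume argument for the ellipsoid method, the algorithm outputs some $W$ within $T=\mathrm{poly}(C,d,b)$ calls.

This $W$ is correct on the clean set. Since $\sum_c\sqrt{|S_c|}\le\sqrt{Cm}$, it misclassifies
$$O\big(L^{q/2+4}\sqrt{Cd^{1+1/q}m}\big)$$
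negative pool examples.

Let $e_+(W)=\mathcal D(h_W\ne y\mid y\ne C)$. Then $e_+(W)\le\epsilon_0$, and
$$R(W)=\pi e_+(W)+\mathcal D(y=C,\ h_W\ne C).$$
The last term is at most twice the probability of the same event under the pool distribution. This proves the bound when $\pi$ is known.

**Unknown prior.** For the nearest grid value, the $m$ source choices can be coupled with those for $\pi$, with failure probability at most $\delta$. Hence one run outputs a matrix $W^\circ$ satisfying the bound above.

Every output of every run is correct on the clean set, and so has $e_+\le\epsilon_0$. Put $\chi(W)=\mathcal D(h_W\ne C)$. For any $W$,
$$\chi(W)-\pi\le R(W)\le\chi(W)-\pi+2e_+(W).$$
The selected matrix satisfies $\chi(\hat W)\le\chi(W^\circ)+2\epsilon_0$. Therefore $R(\hat W)\le R(W^\circ)+4\epsilon_0$. Rescaling $\delta$ by a constant completes the proof. ∎

## G Proof of Theorem 7

If $\kappa>n$, the bound is trivial. Otherwise apply Proposition 1 with $N=nC$ and $\theta_{ic}=\mathbf 1\{y_i=c\}$. Let $h_W$ now denote the argmax rule for $\Phi$.

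Run the ellipsoid method. At a center $W$, call the sieve on the nonzero vectors among
$$a_{ic}=\Phi(x_i,c)-\Phi(x_i,h_W(x_i)),\qquad c\ne h_W(x_i).$$
All of them satisfy $\langle a_{ic},W\rangle\le0$.

If $\theta_{ic}=1$, then $\langle a_{ic},W'\rangle>0$ for every $W'$ that strictly fits the hidden labels. In particular such vectors are nonzero, and the informative indices correspond exactly to the training mistakes of $W$. By Theorem 5, every returned vector is a valid cut.

As in Appendix F, the sieve returns FEW within $\mathrm{poly}(D,b)$ calls. The center then makes
$$O\big(\kappa L^{q/2+4}\sqrt{D^{1+1/q}\,nC}\big)$$
mistakes on the $n$ hidden labels. The class has at most $(2nC)^{O(D)}$ prediction patterns on the sample, so uniform convergence adds $O(\sqrt{DL/n})$ to the error. ∎
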